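# Identifying constant coefficients at the exact oracle boundary in semivarying coefficient models for cluster data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far a coefficient must be from a constant before cluster data can reveal that it varies. The model has random effects, a fixed number of coefficients, bounded covariates and errors with four moments. Clusters may have any sizes from two upwards, and their number may stay bounded. We construct a cross-validation selector whose probability of declaring a constant coefficient functional tends to zero, uniformly over a class that includes coefficients of bounded variation. For unknown Sobolev smoothness $s$ in a compact subinterval of $[1/2,\infty)$, it detects departures from constancy down to an explicit boundary of order $(\sqrt{\log\log n}/n)^{2s/(4s+1)}$, where $n$ is the number of observations. Under normal errors the constant in this boundary cannot be improved, even by an oracle that knows which of the other coefficients are constant.

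**Keywords** Cluster data · Cross-validation · Minimax boundary · Oracle property · Varying-coefficient models

## 1 Introduction

When observations come in clusters, the effect of an individual characteristic often depends on the cluster and drifts over time. In the survey of first birth intervals in Bangladesh analysed by Sun, Li and Zhang (2012), the effect of a woman's education may depend on her region and on the year of her marriage. Their model can be written as

$$y_{ij}=X_{ij}^{\rm T}\{\mathbf A(U_{ij})Z_i+\mathbf e_i\}+\epsilon_{ij},\qquad j=1,\dots,n_i,\quad i=1,\dots,m. \tag{1}$$

Here $X_{ij}\in\mathbb R^p$ and $Z_i\in\mathbb R^q$ are individual and cluster-level covariates, and $U_{ij}\in[0,1]$. The random effect $\mathbf e_i$ has covariance $\Sigma$, and $\epsilon_{ij}$ has variance $\sigma^2$. We allow $\Sigma$ to be singular, so their separate terms in $Z_i$ are covered by appending a 1 to $X_{ij}$.

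Put $\theta=\operatorname{vec}\mathbf A$, $L=pq$, $G_{ij}=Z_i\otimes X_{ij}$ and $n=\sum_i n_i$. Then $y_{ij}=G_{ij}^{\rm T}\theta(U_{ij})+r_{ij}$, where $r_{ij}=X_{ij}^{\rm T}\mathbf e_i+\epsilon_{ij}$. The task is to find the set $S(\theta)$ of indices $k$ for which $\theta_k$ is not constant.

Following Xia et al. (2004), Sun, Li and Zhang use cross-validation (CV). Their Theorems 3–5 expand the criterion under a correct, an overfitted and an underfitted model, for bounded cluster sizes and fixed, twice differentiable coefficients. These theorems do not say how small a departure from constancy can be found. Moreover, the penalty for overfitting in their expansions can be negative (Remark 3).

Later work is mostly based on penalisation (Cheng et al. 2014; Li et al. 2015; Lu et al. 2026). It allows a growing number of covariates, which we do not, but gives only sufficient conditions for selection. For example, Lu et al. (2026) need bounded cluster sizes and signals that dominate $(q_e/n)^{1/2}$, where $q_e$ is the spline dimension. With the dimension suited to estimation, this is the rate $n^{-s/(2s+1)}$. For independent data, Fan et al. (2001) obtained rate-optimal tests.

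Exact constants are known for detecting a single function. In white noise they are due to Ermakov (1990, 2006). Spokoiny (1996) found the $\log\log n$ cost of unknown smoothness, and Ingster and Suslina (2003, Ch. 7) found its constant; see also Ji and Nussbaum (2017). Non-adaptive versions for regression are in Ingster and Sapatinas (2009) and Comminges and Dalalyan (2013).

We find the exact boundary for selection in (1), under the conditions in the Appendix. It depends on the true structure: only the coefficients that actually vary contribute to the collinearity in its constant. One selector, which knows neither the structure nor the smoothness, attains the boundary for all structures at once, and a matching lower bound holds under normal errors. We know of no published result of this kind, even for independent observations. The selector needs no upper bound on cluster sizes and no smoothness of the design. It does need bounded covariates, where Sun, Li and Zhang assume only moments.

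Several ingredients are borrowed. The spectral weights and Gaussian priors are Ermakov's, and mixing over smoothness levels follows Spokoiny, Ingster and Suslina. Proposing on one part of a sample and confirming on another goes back to Cox (1975); see also Wasserman and Roeder (2009). Fine step-function fits were used by Peng et al. (2018), and unequal smoothness of coefficients was exploited by Fan and Zhang (1999). The rounding in Sect. 2.1 is Le Cam's device.

## 2 Estimation procedure

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2[0,1]$. Let $\mathcal S_K$ be the space of step functions on $K$ equal intervals, with orthogonal projection $\Pi_K$. Write $g^\circ=\Pi^\circ g=g-\int g$, and let $g_\ell$, $\ell\in\mathbb Z$, be the Fourier coefficients of $g$. Set

$$M=\lceil\log n\rceil,\qquad K=\lceil n/M^6\rceil,\qquad \omega=\lceil(\log M)^{1/5}\rceil .$$

These choices keep the proofs short. They are not recommendations for moderate samples, and we report no numerical study.

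Call a cluster *small* if $n_i\le M$ and *large* otherwise. If there are fewer than $n/M^2$ small clusters, discard them. Each remaining small cluster is a *block*, and each large cluster is cut into blocks of between $M$ and $2M$ observations.

For block $a$, let $\mathbf y_a$, $\mathbf r_a$ and $\mathbf x_a$ have rows $y_{ij}$, $r_{ij}$ and $X_{ij}^{\rm T}$. Let $P_a$ be the projection on the columns of $\mathbf x_a$. For a function $\eta$, let $B_a\eta$ have entries $G_{ij}^{\rm T}\eta(U_{ij})$.

### 2.1 Estimation of $\sigma^2$ and $\Sigma$

Put $K_0=\lceil\sqrt n\rceil$. Suppose first that $m_0>0$ small clusters remain. Fit $\theta\in\mathcal S_{K_0}^L$ by least squares to the first two observations of each, and denote the residuals by $\hat r_{i1},\hat r_{i2}$. With $\Psi=m_0^{-1}\sum X_{i1}X_{i1}^{\rm T}$, set

$$\tilde\Sigma=\Psi^{-1}\Big(m_0^{-1}\sum X_{i1}\hat r_{i1}\hat r_{i2}X_{i2}^{\rm T}\Big)\Psi^{-1},\qquad \tilde\sigma^2=m_0^{-1}\sum(\hat r_{i1}^2-X_{i1}^{\rm T}\tilde\Sigma X_{i1}).$$

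If no small cluster remains, $\Sigma$ is not needed. We then fit $\theta\in\mathcal S_{K_0}^L$ together with a separate coefficient vector of $X$ in each block, and let $\tilde\sigma^2$ be the residual mean square.

Round all entries to the nearest multiple of $M^{-2}$. Let $\hat\Sigma$ be the positive part of the symmetrised rounded matrix. Let $\hat\sigma^2$ be the larger of $M^{-2}$ and the rounded variance.

### 2.2 Estimation of the coefficients

Give block $a$ the weight matrix

$$\Omega_a=\begin{cases}(\mathbf x_a\hat\Sigma\mathbf x_a^{\rm T}+\hat\sigma^2I)^{-1}&\text{if it is a small cluster},\\ \hat\sigma^{-2}(I-P_a)&\text{otherwise.}\end{cases}$$

The second form removes the random effect, so different blocks of one cluster contribute independent errors.

For $H\in\{n^{i/\omega}:i=0,\dots,\omega-1\}$, let $\mathcal F_H$ be spanned by the algebraic polynomials of degree at most $M$ and the trigonometric polynomials of degree at most $H$. For $R\subset\{1,\dots,L\}$, define the working model

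$$\mathcal M_{R,H}=\{\eta:\ \eta_l\in\mathcal S_K\text{ for }l\in R,\ \ \eta_l\in\Pi_K\mathcal F_H\text{ for }l\notin R\}.$$

It treats the coefficients in $R$ as possibly rough and the others as smooth. The *full model* is $\mathcal S_K^L$.

Assign the blocks independently and uniformly to $M$ folds. The fit $\hat\theta^v$ of a working model on fold $v$ minimises, over that model,

$$\sum_{a\in v}(\mathbf y_a-B_a\eta)^{\rm T}\Omega_a(\mathbf y_a-B_a\eta)+M^5\|\eta\|^2. \tag{2}$$

## 3 Model selection

For $s\ge1/4$ and $N\ge1$, put $w_0=0$ and $w_\ell=(1-|\ell/N|^{2s})_+$ for $\ell\neq0$. Put also

$$\nu=\nu(s,N)=\frac{16s^2N}{(2s+1)(4s+1)}.$$

Define the self-adjoint smoother $W=W_{s,N}$ by

$$\langle g,Wg\rangle=\|g^\circ\|^2-\min_{\phi}\sum_{\ell\ne0}(1-w_\ell)|g_\ell-\phi_\ell|^2, \tag{3}$$

where $\phi$ ranges over algebraic polynomials of degree at most $M$. Let $W_0$ be the Fourier multiplier with symbol $w$. Then $W_0\le W\le\Pi^\circ$, and $W-W_0$ has rank at most $M$. This correction avoids boundary conditions on $\theta$.

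Given a set of $V$ folds, let $\hat\theta^{-v}$ be the average of their fits with fold $v$ left out. Consider

$$\mathrm{CV}(t)=V^{-1}\sum_v\|(\hat\theta^v_k)^\circ-tW\hat\theta_k^{-v}\|^2 .$$

The value $t=0$ treats $\theta_k$ as constant. We use the slope of the criterion at that point,

$$T_k=-\tfrac12\mathrm{CV}'(0)=\frac1{V(V-1)}\sum_{v\ne v'}\langle\hat\theta_k^v,W\hat\theta_k^{v'}\rangle. \tag{4}$$

Let $\alpha\in(1/4,1/2]$ be the regularity index in condition (C4); the default is $\alpha=1/2$. Put $\delta=1/\log M$ and $N_H=M^{20}\max(n^{2-4\alpha},H)$. The grid $\mathcal G_H$ consists of the pairs $(s,N)$ with

$$s\in(\tfrac14+\delta\mathbb Z)\cap[\tfrac14,\delta^{-1}],\qquad N\in\{(1+\delta)^i:i\in\mathbb Z\}\cap[N_H,n].$$

Reserve $\lceil M/\omega\rceil$ folds for validation and use the rest for training. For each $k$, proceed as follows.

1. For each $R\ni k$ and each $H$, compute (4) from the training fits of $\mathcal M_{R,H}$. Propose the pair $(s,N)\in\mathcal G_H$ that maximises $T_k/\sqrt\nu$.
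2. For each proposal, recompute (4) from the validation fits of the *full* model. Put $k$ in $\hat S$ if the result exceeds $\omega^2\sqrt N/n$ for at least one proposal.

Searching the grid costs about $\sqrt{2\log\log n}$ standard deviations. Step 1 pays this cost in each working model, including the smallest adequate one, where the noise is least. An inadequate working model can only produce a useless proposal, because step 2 does not rely on it. A signal strong enough to win the search can be confirmed with a vanishing share of the data, even in the noisier full model.

## 4 Asymptotic properties

Let $\Lambda_i$ be the conditional covariance matrix of $(r_{i1},\dots,r_{in_i})$ given the covariates, and let $f$ be the density of $U$. Define

$$J_n(u)=f(u)\sum_{i=1}^m n_i\,Z_iZ_i^{\rm T}\otimes E\{[\Lambda_i^{-1}]_{11}X_{i1}X_{i1}^{\rm T}\mid U_{i1}=u\}.$$

For $k\in R$, let $J_{n,R}$ be the principal submatrix indexed by $R$, and put

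$$\tau_{k,R}^2=\int_0^1[J_{n,R}(u)^{-1}]_{kk}^2\,du .$$

Lemma 2 shows that $\tau_{k,R}\asymp1/n$.

Write $\|g\|_s^2=\sum_\ell|2\pi\ell|^{2s}|g_\ell|^2$. Let $\mathcal W(s,Q)$ be the set of sums $\phi+g$, where $\phi$ is a polynomial of degree at most $s$ and $\|g\|_s^2\le Q$. For integer $s$ it contains every function $h$ with $\int(h^{(s)})^2\le Q$, periodic or not.

Fix $Q>0$ and numbers

$$\alpha\le s_0<s_1<s_2,\qquad 2s_1/(4s_1+1)<\alpha. \tag{5}$$

The selector uses none of $Q,s_0,s_1,s_2$. The last inequality is automatic when $\alpha=1/2$, and every $s>1/4$ is covered by some $\alpha$. The boundary is

$$\rho_{k,R}(s)=\left\{\frac{2(4s+1)^{1+1/(2s)}Q^{1/(2s)}}{\pi(2s+1)}\;\tau_{k,R}^2\,\log\log n\right\}^{s/(4s+1)}. \tag{6}$$

Call $\theta_k$ *$(c,R)$-separated* if, for some $s\in[s_0,s_1]$,

$$\theta_k\in\mathcal W(s,Q)\quad\text{and}\quad\|\theta_k^\circ\|\ge c\,\rho_{k,R}(s).$$

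Let $\mathcal B$ be the class in (C4). Let $\Theta_R(c)$ be the set of $\theta\in\mathcal B$ such that $S(\theta)=R$ and every $\theta_k$, $k\in R$, is $(c,R)$-separated.

**Theorem 1** *Under (C1)–(C4) in the Appendix,*

$$\sup_{\theta\in\mathcal B}P_\theta\{\hat S\not\subset S(\theta)\}\to0 .$$

*For each fixed $\theta\in\mathcal B$, $P_\theta\{\hat S=S(\theta)\}\to1$.*

**Theorem 2** *Assume (C1)–(C4) and (5), and let $c>1$ and $k\in R$. Then $P_\theta(k\in\hat S)\to1$, uniformly over all $\theta\in\mathcal B$ such that $\theta_k$ is $(c,R)$-separated and $\theta_l\in\mathcal W(s_2,Q)$ for $l\notin R$. In particular,*

$$\max_R\ \sup_{\theta\in\Theta_R(c)}P_\theta(\hat S\ne R)\to0 .$$

**Theorem 3** *Assume (C1)–(C4) and (5), and let $\mathbf e_i$ and $\epsilon_{ij}$ be normal. Let $0<c<1$ and $k\in R$. There is a fixed $\theta^0$, belonging to $\Theta_{R\setminus\{k\}}(c')$ for every $c'>0$ once $n$ is large, such that every sequence of selectors $\tilde S$ satisfies*

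$$\liminf_{n\to\infty}\Big\{P_{\theta^0}(k\in\tilde S)+\sup_{\theta\in\Theta_R(c)}P_\theta(k\notin\tilde S)\Big\}\ge1 .$$

*The selectors may depend on $k$, $R$, $Q$, $\sigma^2$, $\Sigma$ and the law of the covariates.*

Thus, under normal errors and with $s$ unknown, being told the status of all the other coefficients does not improve even the constant in (6). For other error laws, Theorem 2 holds but we do not claim that its constant is optimal.

*Remark 1* Suppose $L=2$ and the correlation defined by $J_n(u)$ equals $\varrho$ for all $u$. Then $\tau_{1,\{1\}}=(1-\varrho^2)\tau_{1,\{1,2\}}$. If $\theta_2$ is constant, the boundary for $\theta_1$ is therefore $(1-\varrho^2)^{2s/(4s+1)}$ times the worst-case boundary. By Theorem 2, the same gain is available when $\theta_2$ varies but has smoothness $s_2>s_1$.

*Remark 2* The rate is governed by $n$, and as few as $q$ clusters suffice. Suppose that, for each fixed $t$, clusters of size at most $t$ hold a vanishing share of the data. Then (10) below shows that $J_n$ is asymptotically the same as when $\Sigma=0$, so the random effects cost nothing.

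*Remark 3* Remark 1 of Sun, Li and Zhang (2012) asserts that their variance term $\sigma^2\lambda_1+\lambda_2$ increases when a constant coefficient is treated as functional. This can fail.

Take $y_{ij}=\beta(U_{ij})+(A_1+e_i)X_{ij}+\epsilon_{ij}$ with $n_i=2$, $\sigma^2=1$ and $\Sigma=100$. Let $U$ be uniform and $X$ an independent Bernoulli$(1/2)$ variable. The conditional mean of $[\Lambda_i^{-1}]_{11}$ is 1 given $X_{i1}=0$, and $\bar w=(1/101+101/201)/2$ given $X_{i1}=1$. Their formulae give $51(1+\bar w)/2\approx32.0$ for the true model and $1+101\bar w\approx26.9$ for the overfitted one.

The inequality persists if the value 0 of $X$ is replaced by a small positive number, as their nondegeneracy conditions require. Their expansions then favour the wrong model.

We finally turn to the vector $\mathbf b$ of constant coefficients. Let $\hat{\mathbf b}$ come from minimising (2) over all blocks, without the penalty, among those $\eta\in\mathcal S_K^L$ that are constant outside $\hat S$. With $B_i$ defined like $B_a$ for the whole of cluster $i$, define $\mathcal I_n$ by

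$$\mathbf b^{\rm T}\mathcal I_n\mathbf b=\min\Big\{\sum_iE(B_i\eta)^{\rm T}\Lambda_i^{-1}B_i\eta:\ \eta\in L_2^L,\ \eta_{R^c}\equiv\mathbf b\Big\}.$$

**Theorem 4** *Assume (C1)–(C4) and (5), with $s_0>1/2$ and bounded cluster sizes. Let $c>1$ and $R\neq\{1,\dots,L\}$. Along every sequence $\theta\in\Theta_R(c)$,*

$$\mathcal I_n^{1/2}(\hat{\mathbf b}-\mathbf b)\xrightarrow{D}N(\mathbf 0,I).$$

Under normal errors $\mathcal I_n$ is the semiparametric information, so its inverse replaces the sandwich variance in Theorem 1 of Sun, Li and Zhang. For a known structure, efficient estimation is due to Cheng et al. (2016). Theorem 4 adds that the structure may be unknown, with signals down to the boundary (6).

## Appendix

### Conditions

**(C1)** $p$ and $q$ are fixed, and $n_i\ge2$. The $Z_i$ are nonrandom (or conditioned on), with $|Z_i|\le C_0$ and $\sum_in_iZ_iZ_i^{\rm T}\ge C_0^{-1}nI$.

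**(C2)** The $(X_{ij},U_{ij})$ are i.i.d., with $|X|\le C_0$, $C_0^{-1}\le f\le C_0$ and $E(XX^{\rm T}\mid U)\ge C_0^{-1}I$.

**(C3)** The $\mathbf e_i$ are i.i.d., and so are the $\epsilon_{ij}$. They are independent of each other and of the covariates, with mean zero and finite fourth moments. Also $\sigma^2>0$ and $\Sigma\ge0$.

**(C4)** For a given $\alpha\in(1/4,1/2]$, $\theta$ belongs to

$$\mathcal B=\{\theta:\|\theta\|\le C_0,\ \|\theta-\Pi_{K'}\theta\|\le C_0K'^{-\alpha}\text{ for all }K'\ge1\}.$$

The laws in (C2) and (C3) are fixed, while $m$, $n_i$, $Z_i$ and $\theta$ may change with $n$. Functions of bounded variation satisfy (C4) with $\alpha=1/2$ and a suitable $C_0$.

### Notations

The positive constants $C$ and $c_0$ depend on neither $\theta$ nor the cluster configuration. Matrix functions act as multiplication operators, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms. The design $\mathcal D$ consists of the covariates and the folds. We put $d_N=\sqrt N/n$.

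We use two published inequalities.

*Matrix Chernoff* (Tropp 2012, Theorem 1.1). Let $Y_a$ be independent $d\times d$ matrices with $0\le Y_a\le rI$ and $\sum EY_a=I$. For $0<x\le1$,

$$P\Big(\Big\|\sum Y_a-I\Big\|_{\rm op}>x\Big)\le2d\,e^{-x^2/(3r)}.$$

A nonrandom summand can be split into arbitrarily small pieces, so it needs no bound.

*Gaussian chaos* (Boucheron et al. 2013, Example 2.12). If $z$ is standard normal and $A$ is symmetric with zero diagonal, then

$$P\big(z^{\rm T}Az>2\|A\|_{\rm HS}\sqrt x+2\|A\|_{\rm op}x\big)\le e^{-x}.$$

We also need some elementary facts. For a Fourier multiplier $\Phi$ with symbol $\lambda_\ell\ge0$ and a bounded function $g$, the Cauchy–Schwarz inequality gives

$$\|\Phi^{1/2}g\Phi^{1/2}\|_{\rm HS}^2=\sum_{\ell,\ell'}\lambda_\ell\lambda_{\ell'}|g_{\ell-\ell'}|^2\le\|g\|^2\sum_\ell\lambda_\ell^2. \tag{7}$$

Since $\|g-\Pi_Kg\|^2\le K\int_0^{1/K}\|g(\cdot+t)-g\|^2dt$ for periodic $g$, we have for every $K$

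$$\|g-\Pi_Kg\|\le CK^{-\gamma}\|g\|_\gamma,\qquad0<\gamma\le1. \tag{8}$$

For $s\ge1/4$, $\sum w_\ell^2\le\nu$ and $N/3\le\nu\le2N$. As $N\to\infty$, uniformly in $s\in[s_0,s_1]$,

$$\sum w_\ell\sim\frac{4sN}{2s+1},\qquad \sum w_\ell^2\sim\nu,\qquad \sum|\ell/N|^{2s}w_\ell\sim\frac{\sum w_\ell}{4s+1}.$$

Finally, (6) says that $\rho=\rho_{k,R}(s)$ and a number $N(s)\asymp(n^2/\log\log n)^{1/(4s+1)}$ solve

$$\{2\pi N(s)\}^{2s}\rho^2=(4s+1)Q,\qquad(2s+1)\rho^4=4(4s+1)N(s)\,\tau_{k,R}^2\log\log n. \tag{9}$$

### Proofs

**Lemma 1** *With probability tending to one, uniformly over $\mathcal B$, the variance components used in the $\Omega_a$ lie in a nonrandom set of at most $C$ values, each within $CM^{-2}$ of the truth.*

*Proof* Suppose small clusters remain. Let $P$ be the least squares projection and $\mathbf d$ the vector of approximation errors. Then $\hat{\mathbf r}-\mathbf r=(I-P)\mathbf d-P\mathbf r$, so

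$$E|\hat{\mathbf r}-\mathbf r|^2\le C(m_0K_0^{-2\alpha}+K_0)\le Cm_0n^{-1/4}.$$

Also $E(X_{i1}r_{i1}r_{i2}X_{i2}^{\rm T})=(E\Psi)\Sigma(E\Psi)$ and $E(r_{i1}^2-X_{i1}^{\rm T}\Sigma X_{i1})=\sigma^2$. The Chebyshev and Cauchy–Schwarz inequalities show that $\tilde\Sigma$ and $\tilde\sigma^2$ have errors $O_P(n^{-1/8})$.

In the other case, the projection removes the random effects and has rank $O(n/M)$. The residual sum of squares of the $\epsilon_{ij}$ has conditional mean $\sigma^2$ times its degrees of freedom, and conditional variance $O(n)$. Since $E|\mathbf d|^2=O(n^{3/4})$, the error is again $O_P(n^{-1/8})$.

After rounding, each entry takes one of at most two values with probability tending to one. □

By a union bound, it suffices to prove Theorems 1 and 2 for one nonrandom value from this set, and we fix one. Let $\Omega_a^0$ be the weights based on the true components. In the order of positive semidefinite matrices,

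$$(1-C/M)\Omega_a^0\le\Omega_a\le(1+C/M)\Omega_a^0,\qquad \operatorname{cov}(\Omega_a\mathbf r_a\mid\mathcal D)\le(1+C/M)\Omega_a .$$

Given $\mathcal D$, the vectors $\Omega_a\mathbf r_a$ are independent.

Define $\Gamma_0$ on $L_2^L$ by $\langle\eta,\Gamma_0\eta\rangle=\sum_aE(B_a\eta)^{\rm T}\Omega_a^0B_a\eta$.

**Lemma 2**

*(a) $c_0nI\le J_n(u)\le CnI$ for almost every $u$.*

*(b) $\Gamma_0=\tilde J-\mathcal K$, where $\tilde J(u)=J_n(u)+O(n/M)$ uniformly in $u$ and $\|\mathcal K\|_{\rm HS}\le Cn$. This also holds if no cluster is discarded and the blocks of large clusters receive the weight $\sigma^{-2}I$.*

*(c) $\Gamma_0\ge c_0n\,\Pi^\circ$.*

*Proof* Consider a block or whole cluster of $t$ observations, with covariate matrix $\mathbf x$ and associated projection $P$. Each weight matrix under consideration, including $\Lambda_i^{-1}$, has the form $\sigma^{-2}(I-\tilde P)$ with $0\le\tilde P\le P$.

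Let $\mathcal E_j$ be the event $\sum_{j'\ne j}X_{j'}X_{j'}^{\rm T}\ge c_0tI$. It is independent of $(X_j,U_j)$ and, by Chebyshev's inequality, fails with probability at most $C/t$. On it, $P_{jj}\le C/t$. Hence

$$E(\tilde P_{11}\mid X_1,U_1)\le C/t. \tag{10}$$

For bounded $t$ we have $\Lambda_i^{-1}\ge c_0I$. Together with (10), (C1) and (C2), this proves (a).

The diagonal entries of the weights contribute a multiplication operator $\tilde J$ to $\Gamma_0$. A retained small cluster contributes equally to $\tilde J$ and $J_n$. For a large cluster, (10) shows that the contributions differ by $O(n_i/M)$. Discarded clusters hold at most $n/M$ observations.

The off-diagonal entries of one block contribute to $\mathcal K$ the kernel

$$\sigma^{-2}t(t-1)f(u)f(u')\,ZZ^{\rm T}\otimes E(\tilde P_{12}X_1X_2^{\rm T}\mid U_1=u,U_2=u').$$

Since $\|\tilde P\|_{\rm HS}^2\le p$, exchangeability gives $E\tilde P_{12}^2\le p/\{t(t-1)\}$. The kernel therefore has $L_2$ norm at most $Ct$. Summing over blocks proves (b).

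For (c), write the entries of $B_a\eta$ as $X_j^{\rm T}\zeta(U_j)$, where $\zeta=\mathbf A_\eta Z$ and $\eta=\operatorname{vec}\mathbf A_\eta$. Choose a constant vector $e$ so that $\chi_j=X_j^{\rm T}\{\zeta(U_j)-e\}$ satisfies $EX_j\chi_j=0$.

If $\mathbf x^{\rm T}\mathbf x\ge c_0tI$, then $\chi^{\rm T}P\chi\le C|\mathbf x^{\rm T}\chi|^2/t$. Otherwise every $\mathcal E_j$ fails, and we use $\chi^{\rm T}P\chi\le\sum\chi_j^2$. Each case contributes at most $CE\chi_1^2$ to the expectation. Thus

$$E(B_a\eta)^{\rm T}\Omega_a^0B_a\eta\ge\sigma^{-2}E\chi^{\rm T}(I-P)\chi\ge\sigma^{-2}(t-C)E\chi_1^2 .$$

This is at least $c_0t\|\zeta^\circ\|^2$ when $t$ exceeds a constant. For smaller $t$ the block is a small cluster, and the same bound follows from $\Omega_a^0\ge c_0I$. Sum over blocks and use (C1). □

On $\mathcal S_K^L$, let $\Gamma_v$ be the quadratic part of (2), and put $\bar\Gamma=\Pi_K\Gamma_0\Pi_K+M^6I$.

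**Lemma 3** *With probability tending to one, $(1-C/M)\bar\Gamma\le M\Gamma_v\le(1+C/M)\bar\Gamma$ for all $v$.*

*Proof* It suffices to use the weights $\Omega_a^0$, for which $EM\Gamma_v=\bar\Gamma$. By Lemma 2(c), the contribution of one block to $\langle\eta,M\Gamma_v\eta\rangle$ is at most

$$CM^2\sup_u|\eta(u)|^2\le CM^2(K\|\eta^\circ\|^2+\|\eta\|^2)\le CM^{-4}\langle\eta,\bar\Gamma\eta\rangle .$$

The matrix Chernoff inequality with $x=1/M$ bounds the failure probability by $2LKMe^{-c_0M^2}$, which tends to zero. □

Call $\mathcal M=\mathcal M_{R,H}$ *adequate* if

$$\operatorname{dist}(\theta,\mathcal M)^2\le CM^{-4}\sqrt{N_H}/n .$$

The full model is adequate for every $H$, because $K^{-2\alpha}\le M^6n^{-2\alpha}$.

**Lemma 4** *Let $\mathcal M_{R,H}$ be adequate and $k\in R$. Let $\mu^v$ and $\Xi_v$ be the mean and covariance operator of $(\hat\theta_k^v)^\circ$ given $\mathcal D$. With probability tending to one, for all $v$ and all $(s,N)\in\mathcal G_H$,*

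$$\|\mu^v-\theta_k^\circ\|^2\le\frac{Cd_N}{M^2},\qquad\|\Xi_v\|_{\rm op}\le\frac{CM}n,\qquad\|W^{1/2}\Xi_vW^{1/2}\|_{\rm HS}\le\Big(1+\frac CM\Big)M\tau_{k,R}\sqrt\nu .$$

*Proof* Work on the event of Lemma 3. Let $\eta$ be the orthogonal projection of $\theta$ on $\mathcal M$, and put $\beta=E(\hat\theta^v\mid\mathcal D)-\eta$. The normal equations and the Cauchy–Schwarz inequality give

$$\langle\beta,\Gamma_v\beta\rangle\le C\sum_a|B_a(\theta-\eta)|^2+M^5\|\eta\|^2 .$$

By Markov's inequality, the sum over all blocks is at most $CMn\|\theta-\eta\|^2$ with probability at least $1-1/M$. Since $\Gamma_v\ge c_0(n/M)\Pi^\circ$, we get

$$\|\beta^\circ\|^2\le C(M^2\|\theta-\eta\|^2+M^6/n).$$

This proves the first bound.

For a subspace $\mathcal N$, let $\bar\Gamma_{\mathcal N}^{-1}$ be the inverse of the compression of $\bar\Gamma$ to $\mathcal N$, extended by zero. Then

$$\operatorname{cov}(\hat\theta^v\mid\mathcal D)\le(1+C/M)M\bar\Gamma_{\mathcal M}^{-1}.$$

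Lemma 2(c) gives $\|\Pi^\circ\bar\Gamma_{\mathcal N}^{-1}\Pi^\circ\|_{\rm op}\le C/n$ for every $\mathcal N$. This proves the second bound.

For the third, let $\mathcal M_0$ consist of the elements of $\mathcal M$ that vanish outside $R$. Its codimension in $\mathcal M$ is at most $C(M+H)\le CN/M^2$. Let $\Gamma'$ be the compression of $\bar\Gamma+n\Pi_1$ to $\mathcal M_0$, so that $\Gamma'\ge c_0nI$. The operator

$$\Pi^\circ(\bar\Gamma_{\mathcal M}^{-1}-\Gamma'^{-1})\Pi^\circ$$

has rank at most $CN/M^2$ and norm at most $C/n$. Its Hilbert–Schmidt norm is therefore at most $Cd_N/M$.

By Lemma 2(b), $\Gamma'$ differs from multiplication by $\bar J=\Pi_K\tilde J_R+M^6I$ by at most $Cn$ in Hilbert–Schmidt norm. Both are bounded below by $c_0nI$, so their inverses differ by at most $C/n$ in that norm.

Put $g(u)=[\bar J(u)^{-1}]_{kk}$. Convexity of matrix inversion gives $g\le(1+C/M)\Pi_K[J_{n,R}^{-1}]_{kk}$, and hence $\|g\|\le(1+C/M)\tau_{k,R}$. As operators, $0\le g\Pi_K\le g$, and $W^{1/2}\Pi^\circ=W^{1/2}$. Therefore

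$$\|W^{1/2}[\bar\Gamma_{\mathcal M}^{-1}]_{kk}W^{1/2}\|_{\rm HS}\le\|g^{1/2}Wg^{1/2}\|_{\rm HS}+Cd_N/M .$$

Replacing $W$ by $W_0$ on the right costs at most $C\sqrt M/n$. By (7), $\|g^{1/2}W_0g^{1/2}\|_{\rm HS}\le\|g\|\sqrt\nu$. Since $\tau_{k,R}\sqrt\nu\asymp d_N$, the third bound follows. □

Put $\Delta=\langle\theta_k,W\theta_k\rangle$ and $D=\tau_{k,R}\sqrt{2\nu}\asymp d_N$. Let $\xi^v=(\hat\theta_k^v)^\circ-\mu^v$, and let $T^*$ be (4) with $\xi^v$ in place of $\hat\theta_k^v$.

**Lemma 5** *On the event of Lemma 4, the following hold conditionally on $\mathcal D$, for each $(s,N)\in\mathcal G_H$ and each set of $V\ge M/\omega$ folds.*

*(a) $|T_k-\Delta-T^*|\le C(\Delta+d_N)/M$ with probability at least $1-CM^{-7}$.*

*(b) $ET^*=0$ and $\operatorname{var}T^*\le(1+C/M)M^2D^2/\{V(V-1)\}$.*

*(c) For the training folds, fixed $\varepsilon\in(0,1)$ and large $n$,*

$$P\{T^*>(1+\varepsilon)D\sqrt{2\log M}\}\le CM^{-1-\varepsilon}.$$

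*Proof* The part of $T_k$ that involves only the $\mu^v$ differs from $\Delta$ by at most

$$C\sqrt{\Delta d_N}/M+Cd_N/M^2 .$$

The part linear in the $\xi^v$ has mean zero and variance at most $C\omega(\Delta+d_N)/n$. It exceeds $(\Delta+d_N)/M$ in absolute value with probability at most $CM^2\omega/\sqrt N\le CM^{-7}$. This proves (a).

Part (b) follows from Lemma 4, independence of the folds, and the identity

$$\operatorname{var}T^*=\frac2{V^2(V-1)^2}\sum_{v\ne v'}\operatorname{tr}(W\Xi_vW\Xi_{v'}).$$

For (c), note that $V\sim M$. We use Lindeberg's replacement method, as in Rotar' (1979), to substitute for each $\Omega_a\mathbf r_a$ a normal vector with the same covariance.

Write $\xi^v=\sum_{a\in v}\xi_a$. The statistic $T^*$ is affine in each $\xi_a$, and the part containing $\xi_a$ is

$$Y_a=\frac2{V(V-1)}\sum_{v'\ne v}\langle\xi_a,W\xi^{v'}\rangle .$$

The covariance of $\xi_a$ has rank at most $2M$ and is dominated by $\Xi_v$. Hence $EY_a^2\le C/n^2$. Moreover, $\sum_aEY_a^2=2\operatorname{var}T^*\le CD^2$.

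By (C3), every linear form $Y$ in the errors and their normal substitutes satisfies $EY^4\le C(EY^2)^2$. Apply this first to $\xi_a$, given the other folds. Then apply it, with Minkowski's inequality, to the resulting conditional variance, which is a sum of squared linear forms. This gives $EY_a^4\le C(EY_a^2)^2$ at every stage of the replacement.

Let $\varphi$ have a bounded third derivative. Since the first two moments are matched, Taylor's formula shows that the whole replacement changes $E\varphi(T^*/D)$ by at most

$$CD^{-3}\sum_a(EY_a^2)^{3/2}\le C/(nD)\le CM^{-10}.$$

Take for $\varphi$ a smooth step rising from 0 to 1 on the unit interval that ends at $(1+\varepsilon)\sqrt{2\log M}$.

After the replacement, $T^*=z^{\rm T}Az$ with $z$ standard normal. The matrix $A$ has zero diagonal, $2\|A\|_{\rm HS}^2\le\{1+o(1)\}D^2$ and $\|A\|_{\rm op}\le C/n$. The chaos inequality with $x=(1+\varepsilon)\log M$ completes the proof. □

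**Lemma 6** *Fix $\varepsilon\in(0,1)$. Suppose that $k\in R$, that $\mathcal M_{R,H}$ is adequate, and that some point of $\mathcal G_H$ has $\Delta\ge(1+4\varepsilon)D\sqrt{2\log M}$. Then $P_\theta(k\in\hat S)\to1$, uniformly in such $\theta\in\mathcal B$.*

*Proof* By Lemma 5(a) and (b), the training statistic at that point is at least $(1+3\varepsilon)D\sqrt{2\log M}$ with probability tending to one. The proposal maximises $T_k/D$, so it satisfies the same inequality with its own $D$.

The grid has at most $CM(\log M)^3$ points. By Lemma 5(a) and (c), with probability tending to one every grid point satisfies

$$T_k\le2\Delta+(1+2\varepsilon)D\sqrt{2\log M}.$$

Hence the proposal has

$$\Delta\ge\varepsilon D\sqrt{(\log M)/2}\ge c_0\varepsilon\,\omega^{5/2}d_N .$$

Given $\mathcal D$, the proposal is independent of the validation fits. Apply Lemma 5 to the full model and the validation folds, where $\operatorname{var}T^*\le C\omega^2d_N^2$. The validation statistic equals $\Delta\{1+o_P(1)\}$, which exceeds $\omega^2d_N$ with probability tending to one. □

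*Proof of Theorem 1* If $\theta_k$ is constant, then $\Delta=0$ for every smoother. Condition on $\mathcal D$ and the training fits, and work on the event of Lemma 4 for the full model. By Lemma 5(a), (b) and Chebyshev's inequality, each proposal is confirmed with probability at most $C/\omega^2$. There are at most $L2^L\omega$ proposals, so the first assertion follows.

Now let $\theta$ be fixed and $\theta_k$ nonconstant. Take the full model, $H=1$, $s=1/4$ and the smallest $N$ in $\mathcal G_1$. Then

$$\Delta\ge\langle\theta_k,W_0\theta_k\rangle\to\|\theta_k^\circ\|^2>0,\qquad D\sqrt{\log M}\to0,$$

and Lemma 6 applies. □

*Proof of Theorem 2* Take $H=n^{i/\omega}$ with $i=\lceil2\omega/(4s_2+1)\rceil$. For $l\notin R$, the squared distance from $\theta_l$ to $\mathcal F_H$ is at most $QH^{-2s_2}\le Q\sqrt H/n$. Together with (C4), this shows that $\mathcal M_{R,H}$ is adequate.

Let $s$ be a smoothness for which $\theta_k$ is separated. By (5), $N_H=o\{N(s)\}$ and $N(s)=o(n)$, uniformly in $s$. So for large $n$ there is $(s',N')\in\mathcal G_H$ with

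$$s\le s'\le s+\delta,\qquad N(s)\le N'\le(1+\delta)N(s).$$

Its weights satisfy $1-w_\ell\le|\ell/N(s)|^{2s}$ for $\ell\neq 0$. In (3), take $\phi$ to be the polynomial part of $\theta_k$. Then (9) gives

$$\Delta\ge c^2\rho^2-\frac Q{\{2\pi N(s)\}^{2s}}\ge c^2\frac{4s}{4s+1}\rho^2=c^2\,\tau_{k,R}\{4\nu(s,N(s))\log\log n\}^{1/2}.$$

The right side is $\{c^2+o(1)\}D\sqrt{2\log M}$, so Lemma 6 applies.

The last assertion follows from the first and Theorem 1, since constants belong to $\mathcal W(s_2,Q)$. □

*Proof of Theorem 3* It suffices to show that every subsequence has a further subsequence along which the bound holds. Write $\tau=\tau_{k,R}$. Fix $c_1\in(c,1)$ and $\varepsilon>0$ with $c_1^4(1+\varepsilon)^2<1$.

*Step 1: the direction.* Grouping the clusters by size gives

$$J_n/n=\sum_tO_{n,t}\otimes j_t(\cdot),$$

where $\sum_t\|O_{n,t}\|_{\rm op}\le C$ and the functions $j_t$ do not depend on $n$. By (10), $j_t$ converges in $L_\infty$ as $t\to\infty$. The family $\{J_n/n\}$ is therefore totally bounded in $L_\infty$, and we may assume $J_n/n\to J$ in that space.

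Let $\psi^*(u)$ be the column of $J_R(u)^{-1}$ indexed by $k$, extended by zero outside $R$. Then

$$\psi_k^*=\psi^{*\rm T}J\psi^*=[J_R^{-1}]_{kk},\qquad n\tau\to\|\psi_k^*\|.$$

Approximate $\psi^*$ in $L_4$ and rescale. This gives a fixed vector $\psi$ of real trigonometric polynomials, zero outside $R$, such that for large $n$

$$\|\psi_k\|=1,\qquad\|\psi^{\rm T}J_n\psi\|\le(1+\varepsilon)/\tau. \tag{11}$$

*Step 2: the prior.* Put $\theta_l^0(u)=c_2\cos2\pi u$ for $l\in R\setminus\{k\}$, and $\theta_l^0=0$ otherwise. Take $c_2>0$ so small that $\|\theta_l^0\|_{s_0}^2\le Q/4$ and $2\theta^0\in\mathcal B$.

Let $\mathcal T$ consist of $\lfloor\log n/(\log\log n)^2\rfloor$ equally spaced points spanning $[(s_0+s_1)/2,s_1]$. For large $n$, the numbers $N(s)$, $s\in\mathcal T$, differ from one another by factors of at least $\log n$.

For $s\in\mathcal T$, write $N=N(s)$ and $\rho=\rho_{k,R}(s)$. Let $h_s$ be the centred real Gaussian process whose covariance operator $\Phi_s$ is the Fourier multiplier with symbol

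$$\lambda_\ell=c_1^2\rho^2w_\ell\Big/\sum_{\ell'}w_{\ell'} .$$

The prior draws $s$ uniformly from $\mathcal T$ and sets $\theta=\theta^0+\psi h_s$.

As $\psi$ has fixed degree, (9) and the formulae for the sums of the weights give, uniformly in $s$,

$$E\|\psi_kh_s\|^2=c_1^2\rho^2,\qquad E\|\psi_kh_s\|_s^2\sim c_1^2Q,\qquad E\Big(\int\psi_kh_s\Big)^2=O(\rho^2/N).$$

The first two Gaussian quadratic forms have largest eigenvalue $O(1/N)$ times their mean. They therefore equal their means up to a factor $1+o_P(1)$. So $\theta_k$ is $(c,R)$-separated with prior probability tending to one.

Also $E\|\psi h_s\|_{s_0}^2\le CN^{2s_0}\rho^2\to0$. Hence, with prior probability tending to one, the other coefficients in $R$ are separated with smoothness $s_0$ and, by (8), $\theta\in\mathcal B$. The prior mass of $\Theta_R(c)$ thus tends to one.

*Step 3: the covariance matrices.* Given the design, subtract the mean under $\theta^0$ and multiply the responses of cluster $i$ by $\Lambda_i^{-1/2}$. The data become $N(0,I)$ under $\theta^0$, and $N(0,I+\mathbf S_s)$ under the prior with index $s$.

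The nonzero eigenvalues of $\mathbf S_s$ are those of $\Phi_s^{1/2}\Gamma^\psi\Phi_s^{1/2}$. Here $\Gamma^\psi$ is the quadratic form

$$h\mapsto\sum_i\{B_i(\psi h)\}^{\rm T}\Lambda_i^{-1}B_i(\psi h)$$

on trigonometric polynomials of degree at most $N_*=\max_{\mathcal T}N(s)$. Note that $N_*\le n^{1-c_0}$, because $s_0>1/4$.

Bound $\Lambda_i^{-1}$ by $\sigma^{-2}I$ for the large clusters, and cut them into blocks. This bounds $\Gamma^\psi$ by a sum of independent positive semidefinite forms, each of norm at most $CMN_*$. Add $nI$, and apply the matrix Chernoff inequality with $x=1/M$ and Lemma 2(b). With probability tending to one,

$$\Gamma^\psi\le\psi^{\rm T}(J_n-\mathcal K)\psi+(Cn/M)I\le CnI .$$

By (9), $\rho^2\asymp\sqrt{N\log\log n}/n$ and $\sum\lambda_\ell^2\sim4c_1^4\tau^2\log\log n$. Using (7) and (11), we obtain a constant $\kappa<1$ such that, for all $s\in\mathcal T$,

$$\|\mathbf S_s\|_{\rm op}\le C\sqrt{\frac{\log\log n}{N(s)}},\qquad\operatorname{tr}\mathbf S_s\le C\sqrt{N(s)\log\log n},\qquad\|\mathbf S_s\|_{\rm HS}^2\le4\kappa\log\log n. \tag{12}$$

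In the last bound, $\mathcal K$ contributes at most $Cn\max_\ell\lambda_\ell=o(1)$ to the norm. The first two bounds give, for $s\ne s'$,

$$\operatorname{tr}(\mathbf S_s\mathbf S_{s'})\le C\log\log n/\sqrt{\log n}\to0 .$$

*Step 4: the likelihood ratio.* Fix a design for which (12) holds. Let $\mathcal L_s$ be the likelihood ratio of $N(0,I+\mathbf S_s)$ to $N(0,I)$, and let $E_0$ refer to the latter law. Under the former, $\log\mathcal L_s$ has mean at most $\|\mathbf S_s\|_{\rm HS}^2/4\le\kappa\log\log n$ and variance $\|\mathbf S_s\|_{\rm HS}^2/2\le2\log\log n$.

Take $\kappa'\in(\kappa,1)$ and put $\mathcal L_s'=\mathcal L_s1\{\mathcal L_s\le(\log n)^{\kappa'}\}$. Chebyshev's inequality gives $E_0\mathcal L_s'\to1$ uniformly in $s$. Clearly $E_0\mathcal L_s'^2\le(\log n)^{\kappa'}$. For $s\ne s'$,

$$E_0\mathcal L'_s\mathcal L'_{s'}\le E_0\mathcal L_s\mathcal L_{s'}=\det(I-\mathbf S_s\mathbf S_{s'})^{-1/2}\le e^{\operatorname{tr}(\mathbf S_s\mathbf S_{s'})}=1+o(1).$$

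Since $(\log n)^{\kappa'}/|\mathcal T|\to0$, the average of the $\mathcal L_s'$ tends to 1 in mean square. The average of the $\mathcal L_s$ exceeds it by a nonnegative amount whose mean tends to zero, and so tends to 1 in mean.

The total variation distance between $P_{\theta^0}$ and the prior mixture therefore tends to zero. Together with Step 2, this proves the theorem. □

*Proof of Theorem 4* By Theorem 2 we may replace $\hat S$ by $R$. For large $n$ every cluster is a block, and $c_0nI\le\Gamma_0\le CnI$. Summing Lemma 3 over the folds shows that the unpenalised Gram form lies between $(1\pm C/M)\Gamma_0$ on $\mathcal S_K^L$, with probability tending to one.

The polynomial parts of the $\theta_k$ have bounded degree and norm, so (8) gives $\|\theta-\Pi_K\theta\|\le CK^{-\min(s_0,1)}=o(n^{-1/2})$. As in Lemma 4, the conditional bias of $\hat{\mathbf b}$ is $o_P(n^{-1/2})$ for each of the finitely many weight choices in Lemma 1.

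The conditional covariances for these choices are within a factor $1+O(1/M)$ of that for the true weights. By the Gauss–Markov theorem, the covariance of the difference of the two estimators is the difference of their covariances, which is $o(1/n)$. We may therefore use the true weights.

The conditional covariance is then $\{1+o_P(1)\}\mathcal I_{n,K}^{-1}$, where $\mathcal I_{n,K}$ is defined like $\mathcal I_n$ with $\eta$ restricted to $\mathcal S_K^L$. Since cluster sizes are bounded, $\Gamma_0/n$ ranges over a bounded set in a finite-dimensional space of operators and is uniformly positive. The minimisers defining $\mathcal I_n$ for $|\mathbf b|=1$ thus lie in a compact subset of $L_2^L$, on which $\Pi_K$ converges uniformly to the identity. Hence $\mathcal I_{n,K}=\mathcal I_n+o(n)$, with $\mathcal I_n\asymp n$.

Each cluster contributes at most $CK/n^2=o(1/n)$ to the conditional variance of any fixed linear combination of $\hat{\mathbf b}$. The fourth-moment inequality in the proof of Lemma 5 gives Lyapunov's condition, and the theorem follows. □
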